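# Optimal Task Ordering in Continual Linear Regression: Alternation, Approximation, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

How much a continual learner forgets depends on the order of its tasks. For overparameterized linear regression, Lin et al. (2023) computed the expected forgetting of every order. They found the best order only in special cases, and conjectured that alternating between equidistant task categories is optimal in general. We prove this conjecture for any number of equally large categories and any number of tasks. We then study arbitrary task sets, for learners that include minimum-norm interpolation, ridge regularization and SGD. For $T$ tasks, the optimal forgetting can be approximated to any fixed accuracy in polynomial time when the dimension is a small multiple of $\log T$, and this becomes NP-hard at a larger multiple. In any dimension, shuffling the tasks and optimizing a short suffix comes within an explicit multiple of the task variance of the optimum. Unless P = NP, this multiple is asymptotically the best possible as overparameterization grows.

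## 1 Introduction

Continual learning (CL) trains one model on a sequence of tasks, and later tasks can erase what earlier ones taught. When the tasks are known in advance, their order is a design choice that costs no memory and no additional training. It can change forgetting substantially (Bell & Lawrence, 2022; Li & Hiratani, 2025).

Linear regression with Gaussian features is a standard setting for studying this choice. Lin et al. (2023) expressed its expected forgetting through the squared distances between tasks, with position-dependent coefficients of both signs. They found the optimal order for one exceptional task among identical ones, for two categories with four or six tasks, and for three categories with six tasks. From the last two cases they conjectured that alternation is optimal for equidistant categories in general.

To our knowledge, this conjecture has remained open. For general task sets in this model, neither an approximation guarantee nor a hardness result was known. We therefore ask:

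> ***Which task order minimizes forgetting, and when can it be found efficiently?***

We make the following contributions.

- **Exact Optimal Orders.** We prove the alternation conjecture and show that no other order is optimal. For two categories of arbitrary sizes, we compute an optimal order in polynomial time.
- **A Dimension Threshold.** We give an additive approximation scheme up to dimension $c\log T$, and prove that none exists in dimension $C\log T$ unless P = NP.
- **The Best Efficient Guarantee.** For interpolation with $n$ samples per task and $p$ parameters, a simple order has excess forgetting at most $(n/p)V+O(\log T/T)$, where $V$ is the task variance. For small $n/p$, achieving $(1-\varepsilon)(n/p)V$ is NP-hard.

Overall, a good order can remove a constant fraction of the forgetting of a random one. Whether this gain can be found efficiently depends on the dimension of the task set.

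## 2 Related Work

**Task ordering.** The closest work is Lin et al. (2023), whose model and metric we adopt. Bell & Lawrence (2022) study order empirically. In a different linear model, Li & Hiratani (2025) use a first-order expansion around uniform task similarity to derive two rules: put representative tasks last, and make neighboring tasks dissimilar. Cao et al. (2026) examine how the positions of two similar tasks affect a forgetting bound. Our guarantees compare with the best of all $T!$ orders.

**Jointly realizable tasks.** Another line of work assumes that tasks share a solution and differ in their inputs. It gives convergence rates for cyclic, random and greedy orders (Evron et al., 2022; Tsipory et al., 2025; Schliserman & Koren, 2026). Our tasks share an input distribution and have different solutions.

**Computational complexity.** The hardness result of Knoblauch et al. (2020) concerns finding parameters that satisfy all tasks. Here, fitting is easy and all of the difficulty lies in the order. Our main reduction uses the partition systems of Feige (1998). Trevisan (2000) showed hardness in logarithmic dimension for the Euclidean traveling salesman problem.

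## 3 Preliminaries

**Notation.** We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. An order is a permutation $\sigma$ of $[T]$, and $\sigma(t)$ is the task learned at step $t$.

### 3.1 Continual Linear Regression

There are $T\ge2$ tasks with ground truths $w_1^*,\dots,w_T^*\in\mathbb R^p$ of norm at most one. Each task provides $n$ samples with inputs from $\mathcal N(0,I_p)$ and independent Gaussian label noise of a common variance. The error on task $i$ is $\mathcal L_i(w)=\|w-w_i^*\|^2$. The learner starts from $w_0=0$.

**Definition 3.1 (Isotropic Learner).** A learner is isotropic with parameters $r,\rho\in(0,1)$ if
$$w_t-w^*_{\sigma(t)}=M_t\big(w_{t-1}-w^*_{\sigma(t)}\big)+\xi_t,$$
where the pairs $(M_t,\xi_t)$ are i.i.d., their law does not depend on $\sigma$, and
$$\mathbb E M_t=rI_p,\qquad \mathbb E M_t^\top M_t=\rho I_p,\qquad \mathbb E[\xi_t\mid M_t]=0,\qquad \mathbb E\|\xi_t\|^2<\infty.$$

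Let $X_t\in\mathbb R^{p\times n}$ hold the inputs at step $t$. The definition covers the following learners.

- *Interpolation*, the learner of Lin et al. (2023), moves to the nearest exact fit, with $p\ge n+2$. Here $M_t$ projects onto the kernel of $X_t^\top$, and $r=\rho=1-n/p$.
- *Ridge regularization* toward $w_{t-1}$ with strength $a$ has $M_t=(I_p+X_tX_t^\top/a)^{-1}$. It is isotropic by rotation invariance.
- *One-pass SGD* with step size $0<\eta<2/(p+2)$ has $r=(1-\eta)^n$ and $\rho=(1-2\eta+(p+2)\eta^2)^n$.

We set
$$\gamma=1-r,\qquad \lambda=\frac{\rho\gamma^2}{r(1-\rho)},\qquad \kappa=\lambda+\frac{2\rho\gamma}{1-\rho}.$$
For interpolation, $\lambda=\gamma=n/p$ and $\kappa=1+r$.

### 3.2 Task Ordering

**Performance Evaluation.** We use the two metrics of Lin et al. (2023).

**Definition 3.2 (Forgetting and Generalization).**
$$F(\sigma)=\frac1{T-1}\sum_{t=1}^{T-1}\mathbb E\big[\mathcal L_{\sigma(t)}(w_T)-\mathcal L_{\sigma(t)}(w_t)\big],\qquad G(\sigma)=\frac1T\sum_{i=1}^T\mathbb E\,\mathcal L_i(w_T).$$

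Noise adds to $w_t$ a term that does not depend on $\sigma$ and has mean zero given the matrices $M_s$. It shifts $F$ and $G$ by constants, so we take $\xi_t=0$.

**Definition 3.3 (Variance and Interference).** Let $\bar w=\frac1T\sum_iw_i^*$, $u_i=w_i^*-\bar w$ and $V=\frac1T\sum_i\|u_i\|^2\le1$. The energy of a sequence and the interference of an order are
$$\mathcal E(v_1,\dots,v_T)=\sum_{s,t}r^{|s-t|}\langle v_s,v_t\rangle,\qquad I(\sigma)=\frac1T\,\mathcal E(u_{\sigma(1)},\dots,u_{\sigma(T)}).$$

We write $F^*,G^*,I^*$ for the minima over all orders. In computational statements, $r$ and $\rho$ are fixed rationals and the input is a list of rational task vectors. Constants in $O(\cdot)$ depend only on $r$ and $\rho$ unless stated otherwise.

## 4 Main Results

We first reduce the ordering problem to minimizing interference. We then solve it exactly for task categories, approximate it for general tasks, and prove hardness. All proofs are in the appendix.

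### 4.1 Decomposition of Forgetting

**Lemma 4.1 (Generalization–Interference Decomposition).** *For every isotropic learner and every order,*
$$F(\sigma)=G(\sigma)+\lambda I(\sigma)-\kappa V+O(1/T).\tag{1}$$
*The two order-dependent terms can be minimized almost independently:*
$$F(\sigma)-F^*=\big(G(\sigma)-G^*\big)+\lambda\big(I(\sigma)-I^*\big)+O(\log T/T).\tag{2}$$

*Remark 4.2.* The term $G$ is essentially decided by the last few tasks, while $I$ depends on the whole sequence. For $\rho=r$, the identity behind (1) is equivalent to the formula of Lin et al. (2023). We write interference as a positive semidefinite form in the task vectors with position-dependent weights, as Li, Ding & Hu (2026) do for masked linear attention.

### 4.2 Exact Optimal Orders

A *category* is a set of tasks with the same ground truth. An order is *alternating* if it repeats one fixed permutation of the categories.

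**Theorem 4.3 (Alternation Conjecture).** *Consider $K\ge2$ categories of $m$ tasks each, whose ground truths have equal norms and equal positive pairwise distances. For every $r\in(0,1)$, the minimizers of $I$ are exactly the alternating orders. For interpolation, these are also exactly the minimizers of $F$.*

**Proposition 4.4 (Two Categories).** *For interpolation with two categories of arbitrary sizes and norms, an order minimizing $F$ can be computed in polynomial time.*

Two consequences for interpolation help to interpret these results.

**(1) *Source of the Gain.* Alternation does not lower the final error.** In Theorem 4.3, $G$ is the same for all orders. Alternation lowers $F$ by raising the average error measured immediately after each task.

**(2) *Size of the Gain.* For centered tasks of equal norm, ordering can at most halve forgetting.** In this case (1) reads $F=\gamma(V+I)+O(1/T)$. As $T$ grows, a random order gives $2\gamma V$. Every order has $I\ge\gamma V/(1+r)$, so the limiting forgetting is at least $2\gamma V/(1+r)$. Alternating between two opposite tasks attains this value.

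### 4.3 Approximation

**Theorem 4.5 (Arbitrary Tasks).** *For every isotropic learner and every $\varepsilon>0$, a deterministic polynomial-time algorithm finds an order with*
$$F(\sigma)\le F^*+\frac{2r}{1+r}\,\lambda V+\varepsilon,\qquad G(\sigma)\le G^*+\varepsilon.$$
*For interpolation, the following rule satisfies both bounds in expectation, with $O(\log T/T)$ in place of $\varepsilon$. Shuffle the tasks uniformly. Then move the $\min\{T,\lceil 2\gamma^{-1}\log T\rceil\}$ tasks nearest to $\bar w$ to the end, in decreasing order of distance.*

The rule applies the periphery-to-core principle of Li & Hiratani (2025) to a logarithmic suffix only. Its excess forgetting can be removed when the tasks have low dimension.

**Theorem 4.6 (Approximation Scheme).** *For every isotropic learner and every $\varepsilon>0$, there are $c>0$ and a deterministic polynomial-time algorithm with the following guarantee. If the tasks lie in an affine subspace of dimension at most $c\log T$, or form at most $cT$ categories, it finds an order with $F(\sigma)\le F^*+\varepsilon$.*

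### 4.4 Hardness

**Theorem 4.7 (Limits of Efficient Ordering).** *Assume $\mathrm P\ne\mathrm{NP}$.*

*(a) For every $(r,\rho)$ there is $\varepsilon_0>0$ such that no polynomial-time algorithm always finds an order with $F(\sigma)\le F^*+\varepsilon_0$.*

*(b) For every $\varepsilon\in(0,1)$ there is $r_0<1$ such that, for every $(r,\rho)$ with $r\ge r_0$, no polynomial-time algorithm always finds an order with*
$$F(\sigma)\le F^*+(1-\varepsilon)\lambda V.$$

*Both statements hold for unit-norm tasks in dimension $p\le C\log T$, where $C$ depends only on $r$, $\rho$ and $\varepsilon$.*

**(1) *Task Dimension.* The threshold for an approximation scheme is logarithmic.** Theorem 4.6 gives a scheme in dimension $o(\log T)$. Part (a) excludes one in dimension $C\log T$, for every $(r,\rho)$.

**(2) *Overparameterization.* The guarantee of Theorem 4.5 is asymptotically optimal.** Its coefficient $2r/(1+r)$ is below one, and part (b) excludes every fixed coefficient below one once $r$ is close enough to one. In the hard instances, tasks cancel only in complete groups, and finding enough disjoint groups is NP-hard.

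### 4.5 Summary of Ordering Guarantees

| Task set | Learner | Excess forgetting in polynomial time |
|---|---|---|
| Equidistant categories of equal size and norm | Interpolation | Zero, by alternation |
| Any two categories | Interpolation | Zero |
| Dimension $o(\log T)$, or $o(T)$ categories | Any isotropic | Any fixed $\varepsilon>0$ |
| Arbitrary | Any isotropic | $\frac{2r}{1+r}\lambda V+\varepsilon$, optimal as $r\to1$ unless P = NP |

## 5 Conclusion

We proved that alternation minimizes forgetting for equidistant categories of equal size and norm. For general tasks, we located the dimension at which approximation becomes hard and found the best polynomial-time guarantee as $r\to1$. We do not determine the optimal coefficient at a fixed $r$. The analysis also assumes isotropic features and known task vectors.

## A Useful Lemmas

**Lemma A.1 (Properties of the Energy).** *Let $v=(v_1,\dots,v_T)$, with all vectors of norm at most 2.*

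*(a) Cut each gap between consecutive positions independently with probability $\gamma$, and call the resulting intervals windows. Then*
$$\mathcal E(v)=\mathbb E\sum_W\Big\|\sum_{t\in W}v_t\Big\|^2,\qquad \mathbb E\sum_W|W|^2\le\frac{2T}\gamma.$$

*(b) Changing every inner product by at most $\delta$ changes $\mathcal E$ by at most $2\delta T/\gamma$.*

*(c) $\mathcal E(v)\ge\frac{\gamma}{1+r}\sum_t\|v_t\|^2$.*

*(d) Inserting or deleting one vector changes $\mathcal E$ by at most $16/\gamma$.*

*(e) The energy of a concatenation of $j$ blocks is within $8j/\gamma^2$ of the sum of their energies. For two blocks, it is also at most twice that sum.*

*(f) If $P_t=\sum_{s\le t}v_s$ and $P_T=0$, then $\mathcal E(v)\le4\gamma\sum_t\|P_t\|^2$.*

*Proof.* Positions $s,t$ share a window with probability $r^{|s-t|}$, and $\sum_tr^{|s-t|}\le2/\gamma$. This gives (a) and (b).

The Toeplitz matrix $(r^{|s-t|})$ has symbol $(1-r^2)/(1-2r\cos\theta+r^2)\ge\gamma/(1+r)$. This gives (c).

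For (d), the terms containing the vector total at most $8/\gamma$ in absolute value. The pairs on opposite sides of it change by at most $8\sum_{a,b\ge1}\gamma r^{a+b-1}\le8/\gamma$.

For (e), the pairs crossing one boundary contribute at most $8\sum_{a\ge0,b\ge1}r^{a+b}\le8/\gamma^2$ in absolute value. The second claim holds because $\mathcal E$ is a positive semidefinite quadratic form.

For (f), a window $(s,t]$ contributes at most $2\|P_s\|^2+2\|P_t\|^2$. Each cut occurs with probability $\gamma$ and borders two windows. ∎

**Lemma A.2 (Dimension Reduction).** *Fix $\zeta>0$. Let $v_1,\dots,v_T$ be unit vectors whose coordinates can be approximated in polynomial time and whose mean $\bar v$ tends to zero as $T\to\infty$. For large $T$, one can compute in deterministic polynomial time rational unit tasks in dimension $O_{r,\zeta}(\log T)$ such that, for every $\sigma$,*
$$\big|I(\sigma)-\mathcal E(v_{\sigma(1)},\dots,v_{\sigma(T)})/T\big|\le\zeta.$$

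*Proof.* We use the following result of Engebretsen et al. (2002). Given $N$ vectors, a linear map into dimension $O(\delta^{-2}\log N)$ that preserves their squared norms within a factor $1\pm\delta$ can be found in deterministic polynomial time.

Apply it to rational approximations of the $v_i$ and their differences. Then replace each image by a nearby rational unit vector, using stereographic projection. All inner products change by $O(\delta)$.

Centering changes an inner product by three averages of inner products, each of size at most $\|\bar v\|+O(\delta)$. Lemma A.1(b) gives the claim for a small constant $\delta$. For interpolation, pad with zero coordinates so that $n=\gamma p$ is an integer and $p\ge n+2$. ∎

## B Proof of Lemma 4.1

*Proof.* Relabel the tasks so that $\sigma$ is the identity, and define
$$\mu_t=\mathbb Ew_t-\bar w,\quad s_t=\mathbb E\|w_t-\bar w\|^2,\quad q_t=\|u_t\|^2,\quad h_t=\langle\mu_{t-1},u_t\rangle,\quad \ell_t=\mathbb E\mathcal L_t(w_t).$$
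Since $\sum_iu_i=0$, we have $G=s_T+V$. Definition 3.1 gives $\mu_t=r\mu_{t-1}+\gamma u_t$ and
$$\ell_t/\rho=s_{t-1}-2h_t+q_t,\qquad \ell_t=s_t-2(rh_t+\gamma q_t)+q_t.\tag{3}$$
Eliminating $\ell_t$ yields
$$s_t=\rho s_{t-1}+2(r-\rho)h_t+(\rho+2\gamma-1)q_t.\tag{4}$$
As $\|u_t\|,\|\mu_t\|\le2$, all of these quantities are $O(1)$. The recursions also evaluate $F$ and $G$ in polynomial time.

Subtracting the two identities in (3) and summing over $t$ gives
$$\frac{1-\rho}{\rho}\sum_t\ell_t=s_0-s_T+2\gamma TV-2\gamma\sum_th_t.$$
Unrolling $\mu_t$ from $\mu_0=-\bar w$ gives
$$\sum_th_t=-\sum_tr^{t-1}\langle\bar w,u_t\rangle+\frac{\gamma T}{2r}(I-V).$$
Since $(T-1)F=TG-\sum_t\ell_t$, we obtain the exact identity
$$(T-1)F=T(G+\lambda I-\kappa V)+\frac{\rho}{1-\rho}\Big(s_T-s_0-2\gamma\sum_tr^{t-1}\langle\bar w,u_t\rangle\Big).\tag{5}$$
The last term and $F$ are both $O(1)$, which proves (1).

For (2), let $\theta=\max\{r,\rho\}$, and consider two orders that agree in their last $L\ge1$ positions. After $j$ of those steps, their means differ by at most $4r^j$. By (4),
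$$\text{their values of }G\text{ differ by }O(L\theta^L).\tag{6}$$
Now take any orders $\sigma$ and $\tau$. Form $\sigma'$ from $\sigma$ by moving the last $L$ tasks of $\tau$ to the end, in the order they have in $\tau$. By (6) and Lemma A.1(d),
$$G(\sigma')\le G(\tau)+O(L\theta^L),\qquad I(\sigma')\le I(\sigma)+\frac{32L}{\gamma T}.\tag{7}$$
Choose $\sigma$ to minimize $I$, choose $\tau$ to minimize $G$, and set $L=\min\{T,\lceil2\log T/\log(1/\theta)\rceil\}$. Together with (1), this gives
$$F^*=G^*+\lambda I^*-\kappa V+O(\log T/T).$$
Subtracting from (1) proves (2). ∎

## C Proof of Theorem 4.3 and Proposition 4.4

For interpolation, $\rho=r$ and (4) gives
$$s_T=r^Ts_0+\gamma\sum_tr^{T-t}\|u_{\sigma(t)}\|^2.\tag{8}$$

*Proof of Theorem 4.3.* Let $\Delta$ be the distance between categories. For each task $i$,
$$T\|u_i\|^2+TV=\sum_j\|w_i^*-w_j^*\|^2=(T-m)\Delta^2.$$
Hence $\|u_i\|^2=V$ for all $i$. Because the tasks have equal norms, $\langle\bar w,u_i\rangle$ is also independent of $i$. By (5) and (8), for interpolation $G$ is constant and $F$ is a strictly increasing affine function of $I$.

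The inner product $\langle u_i,u_j\rangle$ equals $V$ within a category and $V-\Delta^2/2$ across categories. Minimizing $I$ therefore means minimizing
$$Z=\sum_{k=1}^K\sum_{a<b}r^{x_{k,b}-x_{k,a}},$$
where $x_{k,1}<\dots<x_{k,m}$ are the positions of category $k$. For $m=1$ every order is alternating, so assume $m\ge2$.

We group the pairs by $j=b-a$ and use convexity, following Hubbard's (1978) argument for repelling particles on a line. For $1\le j<m$ there are $K(m-j)=T-jK$ such pairs. The sum of their gaps is
$$\sum_k\sum_{a>m-j}x_{k,a}-\sum_k\sum_{a\le j}x_{k,a}\le jK(T-jK),$$
because each double sum consists of $jK$ distinct elements of $[T]$. The mean gap is thus at most $jK$. The function $x\mapsto r^x$ is strictly convex and decreasing, so
$$Z\ge\sum_{j=1}^{m-1}(T-jK)\,r^{jK}.$$
Alternating orders attain equality. Conversely, equality for $j=1$ forces $x_{k,a+1}-x_{k,a}=K$ for all $k$ and $a$, so the order is alternating. ∎

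*Proof of Proposition 4.4.* Let $x_1<\dots<x_m$ be the positions of the first category, and let $v$ be the first ground truth minus the second. Then $u_{\sigma(t)}=(\mathbf 1\{t\in\{x_1,\dots,x_m\}\}-m/T)\,v$. By (5) and (8),
$$(T-1)F=\text{const}+\sum_a\phi(x_a)+2\gamma\|v\|^2\sum_{a<b}r^{x_b-x_a}$$
for some function $\phi$ on $[T]$.

Strictly increasing sequences are closed under coordinatewise minimum and maximum. A convex function of $x_b-x_a$ is submodular for these operations, and a function of one coordinate is modular.

Encode $x$ as the set $\{(a,j):1\le j\le x_a\}$. These sets form a family closed under union and intersection. Its extreme members are $x_a=a$ and $x_a=T-m+a$, and it is defined by the implications $(a,j+1)\Rightarrow(a,j)$ and $(a,j)\Rightarrow(a+1,j+1)$. A submodular function on a family described in this way can be minimized in polynomial time (Schrijver, 2000). ∎

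## D Proof of Theorem 4.5 and Theorem 4.6

Both algorithms finish with the same step. Given an order $\sigma$ and a constant $L$, enumerate the at most $T^L$ suffixes of length $L$ and complete each arbitrarily. Let $\tau$ be the completion with the smallest $G$. By (6), $G(\tau)\le G^*+O(L\theta^L)$.

Form $\sigma'$ as in (7). For a large enough constant $L$ and all large $T$, (2) and (7) give
$$G(\sigma')\le G^*+\varepsilon/4,\qquad F(\sigma')\le F^*+\lambda\big(I(\sigma)-I^*\big)+\varepsilon/2.\tag{9}$$
For bounded $T$, enumerating all orders attains $F^*$, and separately $G^*$. The simultaneous guarantee on $G$ in Theorem 4.5 is thus for $T\ge T_0(r,\rho,\varepsilon)$, while the guarantees on $F$ hold for all $T$.

*Proof of Theorem 4.5.* Under a uniformly random order,
$$\mathbb E\langle u_{\sigma(s)},u_{\sigma(t)}\rangle=-\frac V{T-1}\qquad(s\ne t),$$
so $\mathbb EI\le V$. The conditional expectation of $I$ given any prefix is computable in polynomial time. Choosing each next task to minimize it gives an order with $I(\sigma)\le V$. By Lemma A.1(c),
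$$I(\sigma)-I^*\le V-\frac{\gamma V}{1+r}=\frac{2rV}{1+r}.$$
Now apply (9).

For interpolation, (8) shows that $G$ is minimized by the order $\tau$ of decreasing distance from $\bar w$. The stated rule is the construction in (7), with this $\tau$ and a uniformly random $\sigma$. Both errors in (7) are $O(\log T/T)$, and (2) completes the proof. ∎

*Proof of Theorem 4.6.* We use a configuration linear program, as in bin packing (Fernandez de la Vega & Lueker, 1981). Fix $\delta\in(0,1]$ and a block length $B$.

Greedily choose a maximal $\delta$-separated subset of the $u_i$, and call its $N$ members *types*. Replace each $u_i$ by its nearest type. Inner products change by at most $4\delta$, so $I$ changes by at most $8\delta/\gamma$ for every order. Let $\mathcal E^*$ be the minimum energy of the rounded tasks.

Set aside fewer than $B$ tasks so that the number remaining is divisible by $B$. Let $T_j$ count the remaining tasks of type $j$. For a word $\omega\in[N]^B$, let $\#_j(\omega)$ count the occurrences of $j$. Solve
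$$\min_{y\ge0}\ \sum_\omega y_\omega\,\mathcal E(\omega)\qquad\text{subject to}\qquad\sum_\omega y_\omega\,\#_j(\omega)=T_j\quad(j\in[N]).$$
Deleting the tasks set aside from an optimal order and cutting it into blocks gives a feasible solution. By Lemma A.1(d,e), the optimal value is at most $\mathcal E^*+16B/\gamma+8T/(\gamma^2B)$.

An optimal basic solution has at most $N$ nonzero coordinates. Concatenate $\lfloor y_\omega\rfloor$ copies of each word, and append the at most $B(N+1)$ unused tasks. Energies are nonnegative, so rounding down does not increase the objective. Applying Lemma A.1(d,e) again and restoring the original tasks gives
$$I(\sigma)-I^*\le\frac{16\delta}\gamma+\frac{16}{\gamma^2B}+\frac{16B(N+2)}{\gamma T}.$$
Choose $\delta$ and $B$ so that each of the first two terms is at most $\varepsilon/(6\lambda)$.

In dimension $d$, a volume comparison gives $N\le(5/\delta)^d$. This is at most $\sqrt T$ when $d\le c\log T$ and $c$ is small. With at most $cT$ categories, $N\le cT$. In either case the third term is at most $\varepsilon/(6\lambda)$ for small $c$ and large $T$. The program has at most $T^B$ variables, and (9) completes the proof. ∎

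## E Proof of Theorem 4.7

By (2) and $G(\sigma)\ge G^*$, any order with $F(\sigma)\le F^*+a$ satisfies
$$I^*\le I(\sigma)\le I^*+a/\lambda+o(1).\tag{10}$$
It therefore suffices to prove hardness of estimating $I^*$. Instances of bounded size can be solved directly, so we assume they are large. Auxiliary notation is local to each part.

### E.1 Proof of Part (a)

*Proof.* We use the following result (Papadimitriou & Yannakakis, 1993; Arora et al., 1998). There are constants $D$ and $\beta>0$ such that, for $N$-vertex graphs of maximum degree $D$, it is NP-hard to estimate within $\beta N$ the shortest tour when edges cost 1 and non-edges cost 2.

Let $P^*$ be the largest number of consecutive pairs that are edges, over all orderings of the vertices. The shortest tour has length within 1 of $2N-P^*$.

Choose an odd $\ell\ge3$ with $Dr^\ell\le\beta/2$. Replace each vertex by a path of $\ell$ tasks whose edges have weight $H=D/(r\gamma)$. Join the midpoints of the paths of adjacent vertices by edges of weight 1. Let $A$ be the resulting weighted adjacency matrix, with $T=N\ell$, and set $\eta=1/(2H+D)$.

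The matrix $I_T-\eta A$ is diagonally dominant with unit diagonal. It is therefore the Gram matrix of unit vectors, whose mean has squared norm at most $1/T$. In any order their energy is $T-2\eta Z$, where
$$Z=\sum_{i<j}A_{ij}\,r^{|\sigma^{-1}(i)-\sigma^{-1}(j)|}.$$
We claim that
$$0\le\max_\sigma Z-HN(\ell-1)r-r^\ell P^*\le DNr^{2\ell}.\tag{11}$$
For the lower bound, concatenate the paths in an ordering that attains $P^*$.

For the upper bound, call a path *intact* if each of its edges joins consecutive positions. A path that is not intact loses at least $H(r-r^2)=D$, which offsets all weight-1 edges at its midpoint. Intact paths occupy disjoint intervals, with their midpoints at the centers. Two such midpoints are at distance at least $\ell$. Their distance is at least $2\ell$ unless the paths are consecutive among the intact ones, and at most $P^*$ of these consecutive pairs are edges. This proves (11).

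By (11), estimating the minimum energy within $\beta\eta r^\ell T/(2\ell)$ estimates $P^*$ within $3\beta N/4$. Lemma A.2 and (10) provide such an estimate when $\zeta$ and $\varepsilon_0$ are small enough constants. ∎

### E.2 Proof of Part (b)

*Proof.* A Label Cover instance consists of a simple bipartite graph on $X\cup Y$, alphabets $A$ and $B$, and a map $\pi_{xy}:A\to B$ for each edge. Labels $a_x\in A$ and $b_y\in B$ satisfy the edge if $\pi_{xy}(a_x)=b_y$.

We use the following result (Arora et al., 1998; Raz, 1998; Feige, 1998). There is $c_0>0$ such that, for each fixed $\ell$, it is NP-hard to distinguish satisfiable instances from those in which at most a $2^{-c_0\ell}$ fraction of edges can be satisfied. This holds with $|A|=7^\ell$, $|B|=2^\ell$, all degrees in $X$ equal to $3^\ell$, and all degrees in $Y$ equal to $J=5^\ell$.

Set $\zeta=\varepsilon/30$, and fix $\ell$ with $2^{-c_0\ell}\le\zeta$ and $J\ge\zeta^{-2}$.

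**The set system.** Number the neighbors of each $y$ as $x_{y,1},\dots,x_{y,J}$. On the ground set $\Omega=Y\times[J]^B$, define for $x\in X$ and $a\in A$
$$S_{x,a}=\big\{(y,z):\ x=x_{y,i}\text{ and }z(\pi_{xy}(a))=i\text{ for some }i\big\}.$$
Each set has $k=3^\ell J^{|B|-1}$ points, and each point lies in at most $D=J|A|$ sets. Also $N:=|\Omega|=k|X|$. The point-by-set incidence matrix $H$ has column sums $k$ and row sums at most $D$, so $\|H\|^2\le kD$.

**The tasks.** Let
$$b=\Big\lfloor\frac{\zeta}{\gamma k}\Big\rfloor,\qquad b'=\lceil3kD\sqrt b\rceil,\qquad\alpha=\frac{b'}{b\sqrt k}.$$
As $r\to1$, we have $b\to\infty$ and $b'/b\to0$. Choose $r_0$ so that every $r\ge r_0$ gives
$$b\ge2,\qquad\zeta/2\le\gamma kb\le\zeta,\qquad\alpha^2\le\zeta,\qquad D|A|b'\le\zeta kb.\tag{12}$$
Let $(e_\omega)$ be the standard basis of $\mathbb R^\Omega$. We create two kinds of unit vectors.

- For each $\omega\in\Omega$, create $b$ *point tasks* $\alpha e_\omega+\sqrt{1-\alpha^2}\,d_{\omega,j}$, for $j\in[b]$. The $d_{\omega,j}$ are unit vectors with pairwise inner products $-1/(b-1)$, so they sum to zero. They lie in a subspace orthogonal to $\mathbb R^\Omega$ and to the subspaces of all other points.
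- For each set $S=S_{x,a}$, create $b'$ *set tasks*, all equal to $-\mathbf 1_S/\sqrt k$.

By (12), $Nb\le T\le(1+\zeta)Nb$. The sum of all tasks is $\alpha b(\mathbf 1-H\mathbf 1)$, so their mean has norm at most $D/\sqrt N=o(1)$.

**Satisfiable instances.** For a satisfying labeling, the sets $S_{x,a_x}$ partition $\Omega$. Indeed, $(y,z)$ lies in exactly the set chosen by $x_{y,z(b_y)}$.

For each chosen set, group its $b'$ set tasks with the $kb$ point tasks of its points. The group has size $g=kb+b'\le2kb$ and sums to zero. In a random order of the group, the sum of the first $t$ vectors has expected squared norm $t(g-t)/(g-1)\le g/2$. Concatenate the groups. By Lemma A.1(f), some choice of internal orders has energy at most $2\gamma gT\le4\zeta T$.

The remaining tasks belong to the $m=|X|(|A|-1)$ unchosen sets. List them in $b'$ identical rounds, with one task per set in each round. For every $S$, we have $\sum_{S'}|S\cap S'|/k\le D$. Copies of one set are $m$ positions apart, so their weights $r^{|s-t|}$ from any position $s$ sum to at most $2/(1-r^m)\le3$ for large instances. This part therefore has energy at most $3D|X||A|b'\le3\zeta T$.

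By Lemma A.1(e), concatenating the two parts gives
$$\min_\sigma\mathcal E\le14\zeta T.\tag{13}$$

**Instances of value at most $\zeta$.** Fix an order and any partition of it into windows. For a window $W$, let $f_W(\omega)$ be the fraction of the point tasks of $\omega$ that lie in $W$. Let $\varphi_W(S)$ be the corresponding fraction for the set tasks of $S$. Note that $\sum_Wf_W=\mathbf 1$. We omit the subscript while $W$ is fixed.

*Step 1: extract a fractional packing.* The sum of $j$ of the vectors $d_{\omega,\cdot}$ has squared norm $j(b-j)/(b-1)\ge j-j^2/b$. Put $R=f-H\varphi$. The component of the window sum in $\mathbb R^\Omega$ is $(b'/\sqrt k)R$. Hence
$$\Big\|\sum_{t\in W}v_t\Big\|^2\ge(1-\zeta)b\|f\|_1-b\|f\|^2+9kD^2b\|R\|^2.\tag{14}$$
Define
$$\psi(S)=\max\Big\{0,\ \varphi(S)-\max_{\omega\in S}|R(\omega)|\Big\}.$$
Then $H\psi\le f$ entrywise. If some set containing $\omega$ has $\psi(S)>0$, then $(H\psi)(\omega)\le(H\varphi)(\omega)-|R(\omega)|\le f(\omega)$. Otherwise $(H\psi)(\omega)=0$.

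Moreover, $\|\varphi-\psi\|^2\le\sum_S\sum_{\omega\in S}R(\omega)^2\le D\|R\|^2$. Therefore
$$\|f\|\le\|H\psi\|+(D\sqrt k+1)\|R\|,\qquad\|f\|^2\le2\|H\psi\|^2+8kD^2\|R\|^2.$$
Substituting in (14) and summing over windows gives
$$\sum_W\Big\|\sum_{t\in W}v_t\Big\|^2\ge(1-\zeta)Nb-2b\sum_W\|H\psi_W\|^2.\tag{15}$$

*Step 2: bound the second moment.* For $\beta\in B$, let $g_W(y,i,\beta)$ be the sum of $\psi_W(S_{x,a})$ over the labels $a$ with $\pi_{xy}(a)=\beta$, where $x=x_{y,i}$. Then
$$(H\psi)(y,z)=\sum_{\beta}g(y,z(\beta),\beta).$$
For uniform $z$, the summands are independent. The second moment of their sum is thus at most $\nu_y^2+\frac1J\sum_{i,\beta}g(y,i,\beta)^2$, where $\nu_y=\frac1J\sum_{i,\beta}g(y,i,\beta)$ is the mean.

The neighbors of $y$ are distinct, so $\nu_y\le\|\psi\|_1/J$. Also,
$$J^{|B|}\sum_y\nu_y=k\|\psi\|_1\le\|f\|_1\le|W|/b.$$
Together these give $J^{|B|}\sum_y\nu_y^2\le|W|^2/(Jkb^2)$. Put $\bar g=\sum_Wg_W$. Since all terms are nonnegative,
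$$\sum_W\|H\psi_W\|^2\le\frac{\sum_W|W|^2}{Jkb^2}+\frac N{J|Y|}\sum_{y,i,\beta}\bar g(y,i,\beta)^2.\tag{16}$$

*Step 3: decode a labeling.* The vector $\bar\psi=\sum_W\psi_W$ satisfies $H\bar\psi\le\mathbf 1$. We evaluate this inequality at two kinds of points $(y,z)$.

- Taking $z\equiv i$ shows that $\sum_a\bar\psi(S_{x,a})\le1$ for $x=x_{y,i}$.
- Taking $z(\beta)\in\arg\max_i\bar g(y,i,\beta)$ shows that $\sum_\beta\max_i\bar g(y,i,\beta)\le1$.

Independently label each $x$ by $a$ with probability $\bar\psi(S_{x,a})$, and each $y$ by $\beta$ with probability $\max_i\bar g(y,i,\beta)$. Assign any remaining probability arbitrarily. The edge $(x_{y,i},y)$ is then satisfied with probability at least $\sum_\beta\bar g(y,i,\beta)^2$. There are $J|Y|$ edges, and no labeling satisfies more than a $\zeta$ fraction. The last term of (16) is therefore at most $\zeta N$.

Now average (15) and (16) over the random windows of Lemma A.1(a). Using (12) and $J\ge\zeta^{-2}$, every order satisfies
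$$\mathcal E\ge(1-3\zeta)Nb-\frac{4T}{\gamma Jkb}\ge(1-4\zeta)T-8\zeta T=(1-12\zeta)T.\tag{17}$$

**Conclusion.** Apply Lemma A.2. By (13) and (17), satisfiable instances give $I^*\le15\zeta$, and instances of value at most $\zeta$ give $I^*\ge1-13\zeta$.

Suppose an algorithm returns an order with $F(\sigma)\le F^*+(1-\varepsilon)\lambda V$. Since $V\le1$ and $\varepsilon=30\zeta$, (10) gives $I(\sigma)\le1-15\zeta+o(1)$ on satisfiable instances. On the other instances, $I(\sigma)\ge1-13\zeta$. Evaluating $I(\sigma)$ distinguishes the two cases in polynomial time, which implies $\mathrm P=\mathrm{NP}$. ∎
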